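\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Limits of Target-Based Temporal-Difference Learning\\ with Wide Nonlinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Target networks and large width are often credited with making temporal-difference (TD) learning work under nonlinear function approximation. We prove that, for general smooth approximators accessed through their values and derivatives, neither device yields a convergence guarantee that is polynomial in the horizon, and no other algorithm does either. For networks that average arbitrarily many smooth units, every algorithm needs $\widetilde\Omega(\epsilon^{-\pi/\arccos\gamma})$ iterations to find an $\epsilon$-approximate TD fixed point, where $\gamma$ is the discount factor. The exponent is exact for every $\gamma\in(0,1)$. The hard problems are on-policy, noiseless and realizable, and they have no spurious TD fixed points at any width. Until the bound is reached, the value error stays above $90\%$ of its largest possible value.

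It follows that $2^{\sqrt H}$ queries are necessary at horizon $H=1/(1-\gamma)$, even when the dimension of a unit, its derivative bounds and the inverse accuracy are polynomial in $H$. With off-policy data of bounded density ratio, no polynomial rate is possible at any fixed discount factor.
\end{abstract}

\section{Introduction}
Deep Q-learning~\citep{mnih} trains a network on labels computed by an older copy of the same network. For policy evaluation, its update is
\begin{align}
\theta_{k+1}=\theta_k+\alpha_k\big(r+\gamma J_{\theta'_k}(s')-J_{\theta_k}(s)\big)\nabla_\theta J_{\theta_k}(s),\label{eq:update}
\end{align}
where $\theta_k$ is the online variable and $\theta_k'$ is the target variable. \citet{leehe} proved that~\eqref{eq:update} converges under averaging, symmetric and periodic target updates when $J_\theta$ is linear in $\theta$. They offered this as a step towards general nonlinear function approximation. That is where a target variable is really needed: on-policy linear TD-learning converges without one, whereas nonlinear TD-learning can diverge~\citep{tvr}.

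Supervised learning shows what a general theory would look like. For any smooth model, gradient descent finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations, and if the model has no spurious stationary points, it learns the target. One may hope that a suitable target rule gives TD-learning the same guarantee, at a cost polynomial in the horizon $H=1/(1-\gamma)$. The hope is especially reasonable for wide networks. Averages of many units fill out a convex set of functions, and on a convex set the on-policy projected Bellman operator is a contraction.

In this paper we show that no such guarantee exists, and we determine what replaces it. For networks of unrestricted width, the number of iterations needed to find an $\epsilon$-approximate TD fixed point is, up to logarithmic factors,
\begin{align}
\epsilon^{-p(\gamma)},\qquad p(\gamma):=\frac{\pi}{\arccos\gamma}.\label{eq:exponent}
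\end{align}
The exponent tends to the supervised value $2$ as $\gamma\to0$. It equals $3$ at $\gamma=1/2$, and is about $7$ at $\gamma=0.9$ and about $22$ at $\gamma=0.99$. In general $2\sqrt H\le p(\gamma)\le\pi\sqrt H$.

Our contribution is the lower bound (Theorem~\ref{thm:main}). It applies to all randomized algorithms, even those that know the Markov chain and evaluate very many units in each iteration. It holds on realizable problems in which every approximate TD fixed point is close to the true value function, so it also bounds the value error. We derive from it a $2^{\sqrt H}$ lower bound under the usual pointwise smoothness assumptions (Theorem~\ref{thm:horizon}) and a superpolynomial off-policy bound at every fixed $\gamma$ (Theorem~\ref{thm:off}). Policy evaluation is control with one action, so these bounds apply to Q-learning as well. The results are worst-case statements: the hard units are smooth functions built for the purpose, not networks with standard activations.

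\textbf{Related work.} For linear approximation, target networks combined with regularization or truncation are analyzed by \citet{zyw} and \citet{chen}. Analyses of target updates that cover nonlinear approximation assume a stability or contraction property of the update in parameter space~\citep{fellows,asadi,werf}. Without a target, nonlinear TD-learning is gradient descent if the chain is reversible~\citep{ollivier}, and it converges if the chain is nearly reversible relative to the conditioning of the approximator~\citep{bb}. Nonlinear gradient TD~\citep{maei} converges to stationary points of a different objective, which need not be TD fixed points. Wide networks have been studied near their initialization or with a large output scale~\citep{cai,zcy}, conditionally on convergence~\citep{agazzi}, and with entropic regularization and Langevin noise~\citep{yamamoto}; see also \citet{settai}. Our results show that some structure beyond width and smoothness is necessary for polynomial bounds.

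The lower bounds of \citet{wfk}, \citet{zanette} and \citet{foster} for off-policy learning are statistical and rest on distribution shift. Theorems~\ref{thm:main} and~\ref{thm:horizon} involve neither noise nor distribution shift. Their closest analogue is the $\Omega(\epsilon^{-2})$ bound of \citet{carmon} for nonconvex optimization. From that line of work, which goes back to \citet{nemirovski}, we take the idea of hiding a chain of random directions. Exponential bounds are known for Brouwer fixed points~\citep{hpv} and constrained min-max problems~\citep{dsz}, where the solution is a single point rather than a mixture. For mixtures, \citet{mourrat} show that one particular mean-field flow can oscillate, and \citet{hazan} prove lower bounds for games with best-response oracles. Like the latter, our construction contains a game in which the larger number wins.

\section{Preliminaries}
This section describes the learning problem and the algorithms to which the bounds apply.

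\paragraph{Notation} The Euclidean norm and inner product are $\|\cdot\|$ and $\ip\cdot\cdot$, and matrices carry the operator norm. $X$ is the closed unit ball of $\R^n$, $\Pi_X$ is the projection onto it, and $N_X(x)$ is its normal cone, which is $\{0\}$ in the interior and $\{cx:c\ge0\}$ on the boundary. The constant function is $\mathbf 1$, and $\ii=\sqrt{-1}$. For $\beta\in(0,1)$, the weights $w_j(\beta):=\frac\beta j\prod_{i=1}^{j-1}(1-\frac\beta i)$, $j\ge1$, form the probability distribution of \citet{sibuya}. By the binomial series,
\begin{align}
\sum_{j\ge1}w_j(\beta)z^j=1-(1-z)^\beta,\qquad |z|\le1.\label{eq:sibuya}
\end{align}

\subsection{Markov Decision Process (MDP)}
A fixed policy in a finite MDP induces a transition matrix $P^\pi$ and an expected reward $R^\pi$ on the state space $\mathcal S$. The value function $J^\pi$ is the fixed point of $TV:=R^\pi+\gamma P^\pi V$, and $\delta(V):=TV-V$ is the Bellman residual. For the sampling distribution $d$, put $\ip UV_d:=\sum_sd(s)U(s)V(s)$. The following holds everywhere except in Section~\ref{sec:off}.
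\begin{assumption}
The chain is ergodic and $d$ is its stationary distribution.
\end{assumption}
Then $T$ is a $\gamma$-contraction in $\|\cdot\|_d$~\citep[Lemma~1]{tvr}, and so $\delta$ is $2$-Lipschitz.

\subsection{Nonlinear Function Approximation}
A \emph{unit} is a continuously differentiable map $f:X\to\R^{\mathcal S}$, with entries $f(s;x)$. It may be one neuron or an entire deep network. A \emph{network of width $m$} is
\[
J_\theta:=\frac1m\sum_{j=1}^mf(\theta_j),\qquad\theta=(\theta_1,\dots,\theta_m)\in X^m .
\]
This is the mean-field form of a two-layer network or an ensemble. When the current estimate is $V$, the expected TD direction of a unit with parameter $x$ is
\[
g(x;V):=\nabla_x\ip{\delta(V)}{f(x)}_d=\E\big[(r+\gamma V(s')-V(s))\nabla_xf(s;x)\big].
\]
\begin{assumption}\label{as:smooth}
$\|T0\|_d\le1$, and for all $x,x'\in X$ and every network $J_\theta$,
\[
\|f(x)\|_d\le1,\qquad\|f(x)-f(x')\|_d\le\|x-x'\|,\qquad\|g(x;J_\theta)-g(x';J_\theta)\|\le\|x-x'\|.
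\]
\end{assumption}
Every bounded unit with two bounded derivatives satisfies this once the unit and the rewards are scaled by a common constant.

\subsection{Reinforcement Learning (RL) Problem}
We measure a network by its TD residual and its relative value error,
\[
\res(\theta):=\Big(\frac1m\sum_{j=1}^m\dist\big(g(\theta_j;J_\theta),N_X(\theta_j)\big)^2\Big)^{1/2},\qquad
\err(\theta):=\frac{\|J_\theta-J^\pi\|_d}{\max_{x\in X}\|f(x)-J^\pi\|_d}\in[0,1].
\]
Neither changes if all units are duplicated. We call $\theta$ an \emph{$\epsilon$-approximate TD fixed point} if $\res(\theta)\le\epsilon$. For linear $f$ and interior parameters, $\res(\theta)=0$ is the projected Bellman equation solved by the algorithms of \citet{leehe}. A unit is \emph{realizable} if $f(x^*)=J^\pi$ for some $x^*\in X$.

\subsection{Target-Based TD-Learning}
To cover every conceivable target rule, we use the following model.
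\begin{definition}\label{def:alg}
An algorithm knows $P^\pi$, $R^\pi$, $\gamma$ and $d$. It may use randomness and unlimited memory and computation. In each \emph{round} it chooses at most $Q$ points of $X$, called queries, and receives $f(s;x)$ and all its derivatives in $x$, at these points and for all states $s$. Finally it outputs a network of any finite width.
\end{definition}
An iteration of standard, averaging, double or periodic TD-learning at width $m$ is one round with $Q=2m$, whatever the batch size. The model also includes replay, momentum, second-order updates, gradient TD methods and the resetting of units.

\section{Lower Bound for On-Policy TD-Learning}
We can now state the main result.
\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\gamma,\epsilon\in(0,1)$ and $Q\ge1$, put $K:=\lceil C_0\ln(2/\epsilon)/(\gamma(1-\gamma))\rceil$, and suppose that $K^{60}\epsilon\le1/2$. There are a finite ergodic chain with zero rewards, a dimension $n\le\epsilon^{-4}\ln(2Q)$, and a family of infinitely differentiable units satisfying Assumption~\ref{as:smooth} such that:
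\begin{enumerate}[(i)]
\item Every unit in the family is realizable.
\item For every unit in the family and every network of every width, $\res(\theta)\ge4\epsilon\,\err(\theta)^2$.
\item For every algorithm that uses fewer than
\[
\tfrac12\,(K^{60}\epsilon)^{-\pi/\arccos\gamma}
\]
rounds, there is a unit in the family on which, with probability at least $3/4$, the output satisfies $\err(\theta)\ge0.9$ and hence $\res(\theta)>\epsilon$.
\end{enumerate}
\end{theorem}
For fixed $\gamma$, $K$ is logarithmic in $1/\epsilon$. We have not optimized its power. As in the example of \citet{tvr}, $J^\pi=0$ is known, and the difficulty is to find parameters that represent it.

\begin{remark}
Part (ii) is the substance of the theorem, since it is easy to hide a good parameter in a flat landscape. Here the TD direction is large wherever the value error is large. On a reversible chain that property would suffice. There TD-learning is gradient descent on $\frac12\ip{J_\theta-J^\pi}{(I-\gamma P^\pi)(J_\theta-J^\pi)}_d$~\citep{ollivier}, and (ii) would give $\err(\theta)\le1/2$ within $O(\epsilon^{-2})$ rounds.
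\end{remark}

The main obstacle is that a wide network can spread its units out until the forces on them balance. We must exclude this for all distributions of units at once, and we do it in three steps. First, each unit has a rank $t\in\{0,\dots,N\}$ and outputs a point $v_t$ on a H\"older curve. The chain rotates the function space by the angle $\arcsin\gamma$, the largest that a $\gamma$-contraction allows. As a result, a higher rank is preferred against \emph{every} distribution of ranks, although consecutive points are as far apart as $N^{-1/p(\gamma)}$. Second, a unit attains a rank by aligning its parameter with hidden random directions, called keys. Its output exposes a few keys at each dyadic scale. The same rotation lets exposed keys attract other units with no reciprocal force. Third, for every distribution of ranks, the keys exposed by a noticeable share of the units would lift half of the units above their present rank, unless they include a final key that leads to $J^\pi$. So there is no equilibrium except at $J^\pi$, and yet a round of queries reveals only one new rank. The proof is in Appendix~\ref{app:main}.

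\section{Dependence on the Horizon}
Since the construction is uniform in $\gamma$, it rules out guarantees that are polynomial in $H$. This remains true under the pointwise bounds customary in mean-field analyses.
\begin{theorem}\label{thm:horizon}
There is an absolute constant $C$ such that for every $\gamma\in[1/2,1)$ there are a finite ergodic chain, a dimension $n\le H^C$, and a family of realizable units with the following properties.
\begin{enumerate}[(i)]
\item Assumption~\ref{as:smooth} holds, and $|f(s;x)|$, $\|\nabla_xf(s;x)\|$, $\|\nabla_x^2f(s;x)\|\le1$ for all $s$ and $x$.
\item Every network of every width satisfies $\|J_\theta-J^\pi\|_d^2\le H^C\res(\theta)$.
\item For every algorithm that makes fewer than $2^{\sqrt H}$ queries in total, there is a unit in the family on which $\|J_\theta-J^\pi\|_d\ge H^{-C}$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:horizon}. By Proposition~\ref{prop:upper} below, $2^{O(\sqrt H\log H)}$ queries reach any inverse-polynomial accuracy whenever (i) and (ii) hold. The square root therefore cannot be improved.

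\begin{remark}\label{rem:multi}
For $h$-step TD-learning, where $T^h$ replaces $T$ in all definitions, Theorem~\ref{thm:main} and Proposition~\ref{prop:upper} hold with $\gamma^h$ in place of $\gamma$. The exponent $p(\gamma^h)$ stays bounded as $\gamma\to1$ if and only if $h=\Omega(H)$.
\end{remark}

\section{Off-Policy TD-Learning}\label{sec:off}
Now let the sampling distribution $d$ differ from the stationary distribution $d^\pi$. A bounded mismatch has the same effect as an arbitrarily long horizon.
\begin{theorem}\label{thm:off}
Fix any $\gamma\in(0,1)$. There is a constant $C$ such that for every sufficiently large $L$ there are a finite chain, a sampling distribution $d$ with $d^\pi\le5\gamma^{-2}d$, a dimension $n\le L^C$, and a family of realizable units for which (i)--(iii) of Theorem~\ref{thm:horizon} hold at discount factor $\gamma$, with $L$ in place of $H$.
\end{theorem}
At a fixed discount factor, the query complexity is thus polynomial in $1/\epsilon$ on-policy and $\exp(\epsilon^{-\Omega(1)})$ off-policy. The proof is in Appendix~\ref{app:off}.

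\section{Tightness of the Exponent}
To certify that the exponent in Theorem~\ref{thm:main} cannot be raised, we include a matching upper bound. It plays only this supporting role, and we claim no novelty for it. In Algorithm~\ref{alg}, the target variable of each unit is a copy of its online variable from a random earlier time.

\begin{algorithm}[h]
\caption{TD-Learning with Randomly Delayed Targets}\label{alg}
\begin{algorithmic}[1]
\State Choose any $\theta_0\in X^m$ and set $\beta=2/p(\gamma)$.
\For{iteration $k=0,1,\dots,N-1$}
\State Draw independent lags $i_1,\dots,i_m$ from the distribution $w(\beta)$
\State Set $\theta'_{k,j}=\theta_{\max\{k+1-i_j,0\},j}$ for all $j$
\State Update $\theta_{k+1,j}=\Pi_X\big(\theta'_{k,j}+\frac15g(\theta'_{k,j};J_{\theta'_k})\big)$ for all $j$
\EndFor
\State \textbf{Return} one of $\theta_1,\dots,\theta_N$, chosen uniformly
\end{algorithmic}
\end{algorithm}

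\begin{proposition}\label{prop:upper}
Under Assumptions 1 and~\ref{as:smooth}, the output of Algorithm~\ref{alg} satisfies
\[
\E[\res(\theta)^2]\le512\,N^{-2/p(\gamma)}+128/m .
\]
In particular, $N=\lceil(64/\epsilon)^{p(\gamma)}\rceil$ rounds with $Q=m=\lceil1024/\epsilon^2\rceil$ give $\res(\theta)\le\epsilon$ with probability at least $3/4$.
\end{proposition}
Together with Theorem~\ref{thm:main}, this proves~\eqref{eq:exponent} for every $Q\ge\lceil1024/\epsilon^2\rceil$. The proof, in Appendix~\ref{app:upper}, is a multiplier argument in the tradition of \citet{zames}.

\section{Conclusion}
We have determined the iteration complexity of nonlinear TD-learning at unrestricted width. Bootstrapping changes the exponent of $1/\epsilon$ from $2$ to $\pi/\arccos\gamma$, and no target rule avoids this, even on realizable on-policy problems without spurious fixed points. A theory of deep Q-learning with polynomial dependence on the horizon must therefore use further properties of the architecture or the environment, or returns whose length is comparable to the horizon.

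Open questions include (1) proving similar bounds for networks with standard activations and an unconstrained linear output layer; (2) finding the exact exponent under pointwise derivative bounds; and (3) determining the total number of queries, which our results fix only up to a factor $\widetilde O(\epsilon^{-2})$.

\clearpage
\appendix
\begin{center}{\huge Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $p=p(\gamma)$. Fix integers $D\ge1$ and
\begin{align}
K\ge K_0\max\{D,\ 1/\gamma,\ 1/(1-\gamma)\},\label{eq:K}
\end{align}
where $K_0$ is a sufficiently large absolute constant. In this appendix $C$ denotes absolute constants that do not depend on $K_0$, so that $CD\le K$. Put $N:=2^{D+1}-2$ and $q:=8KN$. We prove the following statement, from which all three theorems follow.

\begin{proposition}\label{prop:master}
There are a finite ergodic chain with zero rewards, a dimension $n\le K^{41}2^{4D/p}\ln(2Q)$, and a family of smooth realizable units that satisfy Assumption~\ref{as:smooth}, $\max_x\|f(x)\|_d\ge K^{-18}$, and
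\[
\res(\theta)\ge4K^{-60}2^{-D/p}\err(\theta)^2\quad\text{for all networks.}
\]
For every algorithm with fewer than $2^D$ rounds, some unit in the family gives $\err(\theta)\ge0.9$ with probability at least $3/4$.
\end{proposition}

\subsection{The Markov chain}
Let $k_0$ be an integer nearest to $K^2\arccos(\gamma)/(2\pi)$, and define
\[
a:=1-\gamma(1-K^{-2})e^{-2\pi\ii k_0/K^2},\qquad\xi:=\arg a,\qquad\frac{\beta\pi}2:=\frac\pi2-\xi+\frac2K .
\]
The number $a$ is within $5K^{-2}$ of $1-\gamma e^{-\ii\arccos\gamma}=\sqrt{1-\gamma^2}\,e^{\ii\arcsin\gamma}$, whose modulus is at least $K_0/K$. Hence $|\xi-\arcsin\gamma|\le1/K$. Using also $\re a\ge1-\gamma$ and $|a|\sin2\xi=2\re a\,\sin\xi$, we get
\begin{align}
\frac1K\le\re a\le|a|\le2,\quad\frac3K\le\xi<\frac\pi2,\quad|a|\sin2\xi\ge\frac1{K^2},\quad\frac1K\le\beta<1,\quad\beta\le\frac2p+\frac2K.\label{eq:a}
\end{align}
For $0\le\ell<D$ put $r_\ell:=(2^\ell/q)^{\beta/2}\le1$. Since $q\le16K2^D$,
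\begin{align}
r_0\ge(16K)^{-1/2}\,2^{-D/p-D/K}\ge2^{-D/p}/K.\label{eq:r0}
\end{align}
Let $\nu:=r_0^2K^{-18}$, $n_0:=\lceil2\nu^{-2}\ln(2^{2D+9}Q)\rceil$ and $n:=2n_0$. By~\eqref{eq:r0}, $n$ obeys the bound in Proposition~\ref{prop:master}.

For $j\in\mathbb Z_q$ let $\bar w_j:=\sum_{i\equiv j\bmod q}w_i(\beta)>0$. A state consists of a phase $h\in\mathbb Z_{K^2}$ and a label, which is either some $j\in\mathbb Z_q$ or some $i$ in a separate copy of $\{1,\dots,n\}$. Under $d$ the phase is uniform and independent of the label, label $j$ has probability $\bar w_j/2$, and label $i$ has probability $1/(2n)$. With probability $1-K^{-2}$ the chain replaces $h$ by $h-k_0$ and keeps the label. Otherwise it draws a new state from $d$. The chain is ergodic with stationary distribution $d$. All rewards are zero, so $J^\pi=0$.

Give $\mathbb C^q$ the Hermitian product $(v,v'):=\sum_j\bar w_jv(j)\overline{v'(j)}$, and give $\mathbb C^n$ the standard one. For $v\in\mathbb C^q$ and $z\in\mathbb C^n$, define $\mathcal E(v,z)\in\R^{\mathcal S}$ by
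\[
\mathcal E(v,z)(h,j):=2\re\big(v(j)e^{2\pi\ii h/K^2}\big),\qquad
\mathcal E(v,z)(h,i):=2\sqrt n\,\re\big(z(i)e^{2\pi\ii h/K^2}\big).
\]
Averaging over $h$ shows that $\mathcal E(v,z)$ is orthogonal to $\mathbf 1$, and that
\begin{align}
\ip{\mathcal E(v,z)}{\mathcal E(v',z')}_d=\re\big[(v,v')+(z,z')\big],\qquad(I-\gamma P^\pi)\mathcal E(v,z)=\mathcal E(av,az).\label{eq:embed}
\end{align}

\subsection{A curve on which higher ranks are preferred}
Call a function $F$ on $\{0,\dots,N\}$ \emph{$(A,i)$-regular}, for $i\in\{1,2\}$, if $\|F(t)-F(t')\|\le Ar_\ell^i$ whenever $0\le\ell<D$ and $|t-t'|\le2^{\ell+2}$. An $(A,2)$-regular function is also $(A,1)$-regular.

Define unit vectors $v_t\in\mathbb C^q$ by $v_t(j):=e^{-2\pi\ii jt/q}$. For a probability distribution $\mu$ on $\{0,\dots,N\}$, put $\bar v:=\sum_t\mu(t)v_t$ and $U_\mu(t):=-\re(a\bar v,v_t)$.

\begin{lemma}\label{lem:curve}
The map $t\mapsto v_t$ is $(C,1)$-regular. For every $\mu$, the function $U_\mu$ is $(C,2)$-regular, and for $0\le t<N$ and $0\le\ell<D$,
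\begin{align}
U_\mu(t+1)-U_\mu(t)\ge\frac{r_\ell^2\,2^{-\ell}}{12K^3}\ \mu\{t':|t'-t|\le5\cdot2^\ell\}.\label{eq:slope}
\end{align}
\end{lemma}
\begin{proof}
Let $y=2\pi(t-t')/q$, so that $|y|\le1/K$. By~\eqref{eq:sibuya}, $(v_{t'},v_t)=1-(1-e^{\ii y})^\beta$. Thus $\|v_t-v_{t'}\|^2\le2|y|^\beta$, which is the first claim. Moreover,
\[
U_\mu(t)=-\re a+\sum_{t'}\mu(t')\,G\big(2\pi(t-t')/q\big),\qquad G(y):=\re\big(a(1-e^{\ii y})^\beta\big).
\]
For $0<|y|\le1/K$ we have $\arg(1-e^{\ii y})=(y-\pi\operatorname{sgn}y)/2$. Differentiating gives
\[
G'(y)=|a|\beta|1-e^{\ii y}|^{\beta-1}\cos\phi(y),\qquad
\phi(y)=\frac{(1+\beta)y}2+\begin{cases}\xi-\beta\pi/2,&y>0,\\ \xi+\beta\pi/2-\pi,&y<0.\end{cases}
\]
By the definition of $\beta$, the two constants equal $2\xi-\pi/2-2/K$ and $-\pi/2+2/K$. In both cases $|\phi(y)|\le\pi/2-1/K$, so $\cos\phi(y)\ge1/(2K)$. With~\eqref{eq:a} and $|y|/2\le|1-e^{\ii y}|\le|y|$, this yields
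\[
\frac{|y|^{\beta-1}}{2K^3}\le G'(y)\le4\beta|y|^{\beta-1}.
\]
As $G$ is continuous at $0$, it is increasing and $|G(y)-G(y')|\le8|y-y'|^\beta$. The second claim follows. If $|t'-t|\le5\cdot2^\ell$, the increment of the term $t'$ is the integral of $G'$ over an interval of length $2\pi/q$ on which $|y|\le12\pi2^\ell/q$. It is therefore at least $r_\ell^22^{-\ell}/(12K^3)$. The other terms have nonnegative increments, which proves~\eqref{eq:slope}.
\end{proof}

\subsection{Keys and ranks}
An \emph{ordinary key} is a pair $I=(\ell,e)$, where $0\le\ell<D$ is its level and $e\le N$ is a positive multiple of $2^\ell$. We write $e_I=e$ and $r_I=r_\ell$. There is one more key $\star$, with $e_\star:=2^D$ and $r_\star:=1$. In total there are at most $2^{D+2}$ keys.

The \emph{rank} $\tau(S)\in\{0,\dots,N\}$ of a set $S$ of ordinary keys is the final value of $t$ in the following procedure.
\begin{quote}
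Start with $t=0$. For $\ell=D-1,\dots,0$, do the following twice: read the key $(\ell,t+2^\ell)$, and if it belongs to $S$, increase $t$ by $2^\ell$.
\end{quote}
The procedure reads at most $2D$ keys, and $\tau(S)$ is $0$ or equals $e_I$ for some $I\in S$. During level $\ell$, $t$ is a multiple of $2^\ell$, so a run that is behind another cannot overtake it in one step. Hence $\tau$ is monotone under inclusion. The levels $\ell,\dots,0$ together add less than $2^{\ell+2}$, so inserting or deleting a key of level $\ell$ changes $\tau$ by at most $2^{\ell+2}$.

A unit of rank $t$ will expose the key $I$ with strength $\chi_I(t)$. Let $\chi$ vanish outside $(0,4)$, equal $1$ on $[1,3]$, and be linear on $[0,1]$ and $[3,4]$. Put
\[
\chi_{(\ell,e)}(t):=\chi\big((t+2-e)/2^\ell\big),\qquad\chi_\star(t):=\max\{0,\,2t/N-1\}.
\]
For each $t$, at most four keys of each level have $\chi_I(t)\ne0$. Therefore
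\begin{align}
\sum_I\chi_I(t)\le K,\qquad\text{and}\qquad\chi_I(t)\neq0\ \Longrightarrow\ e_I\le t+1.\label{eq:expose}
\end{align}
For $i\in\{1,2\}$ and $|t-t'|\le2^{\ell+2}$ we also have
\begin{align}
\sum_Ir_I^i\,|\chi_I(t)-\chi_I(t')|\le\sum_{\ell'=0}^{D-1}8r_{\ell'}^i\min\{1,2^{\ell+2-\ell'}\}+\frac{2^{\ell+3}}N\le100K\,r_\ell^i.\label{eq:chireg}
\end{align}
Here we used that $r_\ell^i$ increases with $\ell$, that $r_\ell^i2^{-\ell}$ decreases, and that $2^\ell/q\le r_\ell^2$.

\begin{lemma}\label{lem:cover}
Let $\mu$ be a distribution on $\{0,\dots,N\}$, $\bar\chi_I:=\sum_t\mu(t)\chi_I(t)$, and $S_\mu:=\{I:\bar\chi_I\ge1/K\}$. If $\star\notin S_\mu$, then $\mu\{t:t\ge\tau(S_\mu)\}\le1/2$.
\end{lemma}
\begin{proof}
Run the procedure on $S_\mu$. Let $t_\ell$ be its position after level $\ell$, with $t_D=0$, and put $m_\ell:=\mu\{t:t+2\ge t_\ell+2^{\ell+1}\}$. Then $m_D=\mu(N)\le\bar\chi_\star<1/K$. If both steps of level $\ell$ succeed, then $t_\ell+2^{\ell+1}=t_{\ell+1}+2^{\ell+2}$ and $m_\ell=m_{\ell+1}$. Otherwise $I=(\ell,t_\ell+2^\ell)$ is a key outside $S_\mu$. Any $t$ counted in $m_\ell$ but not in $m_{\ell+1}$ satisfies $t_\ell+2^{\ell+1}\le t+2<t_\ell+2^{\ell+2}$, so $\chi_I(t)=1$. Thus $m_\ell\le m_{\ell+1}+1/K$ in either case, and $\mu\{t\ge\tau(S_\mu)\}=m_0\le(D+1)/K\le1/2$.
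\end{proof}

Assign a unit vector $u_I\in\R^{n_0}\times\{0\}$ to each ordinary key and a unit vector $u_\star\in\{0\}\times\R^{n_0}$ to $\star$. Call the assignment \emph{admissible} if $|\ip{u_I}{u_{I'}}|\le\nu$ for $I\ne I'$. Fix a smooth nondecreasing function $\psi$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For $x\in\R^n$, let the random set $S(x)$ contain each ordinary key $I$ independently with probability $\psi(\ip x{u_I}/r_I)$. For a function $F$ on $\{0,\dots,N\}$, define the smooth function
\[
\widetilde F(x):=\E\,F\big(\tau(S(x))\big).
\]

\begin{lemma}\label{lem:smooth}
\begin{enumerate}[(a)]
\item If $F$ is $(A,1)$-regular, then $\widetilde F$ is $CDA$-Lipschitz.
\item If $F$ is also real and nondecreasing, then $\nabla\widetilde F(x)=\sum_{I\ne\star}h_Iu_I$, where $h_I\ge0$, $\sum_Ih_I\le CDA$, and $h_I=0$ whenever $\ip x{u_I}\ge r_I$.
\item If $F$ is real and $(A,2)$-regular, then $\|\nabla^2\widetilde F\|\le CD^2A$.
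\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Delta_I(S):=F(\tau(S\cup\{I\}))-F(\tau(S\setminus\{I\}))$. Since $\widetilde F$ is multilinear in the inclusion probabilities, its derivative in a direction $x'$ is $\sum_Ih_I\ip{u_I}{x'}$, where
\[
h_I=r_I^{-1}\,\psi'\big(\ip x{u_I}/r_I\big)\,\E\Delta_I(S(x)).
\]
We have $\|\Delta_I(S)\|\le Ar_I$, and $\Delta_I(S)=0$ unless $I$ is among the at most $2D$ keys read on input $S$. This gives (a), and monotonicity of $\tau$ gives (b).

For (c), let $\Delta_{II'}(S)$ be the mixed second difference in two distinct keys. Then
\[
\|\nabla^2\widetilde F(x)\|\le C\,\E\Big[\sum_I\frac{|\Delta_I(S(x))|}{r_I^2}+\sum_{I\ne I'}\frac{|\Delta_{II'}(S(x))|}{r_Ir_{I'}}\Big].
\]
The first sum is at most $2DA$. In the second, $|\Delta_{II'}|\le2A\min\{r_I,r_{I'}\}^2$. If $\Delta_{II'}(S)\ne0$, then one of the two keys, say $I$, is read on input $S$, and the other is read on $S\cup\{I\}$ or on $S\setminus\{I\}$. At most $16D^2$ ordered pairs qualify.
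\end{proof}

\subsection{The hard units}
Until the final rescaling we work on the ball of radius $\rho$ in place of $X$. Set
\[
\lambda:=K^{-3},\quad\lambda':=K^{-8},\quad\rho:=K^{17},\quad M:=K^{11},\quad\kappa:=\frac{K^{-15}}{(1-\gamma)M}\le K^{-25},\quad\zeta:=-\ii e^{-\ii\xi}.
\]
The phase $\zeta$ is chosen so that
\begin{align}
\re(a\zeta)=0,\qquad\re(a\bar\zeta)=-|a|\sin2\xi.\label{eq:oneway}
\end{align}
Let $c_t:=\sum_Ir_I\chi_I(t)u_I$, $b(x):=M+\kappa\|x\|^2/2$ and $\varphi(x):=1-\psi(\ip x{u_\star})$. The unit is
\begin{align}
f(x):=\varphi(x)f_0(x),\qquad f_0(x):=\mathcal E\big(\widetilde v(x),\ \lambda\widetilde c(x)+\lambda'\zeta x\big)+b(x)\mathbf 1.\label{eq:unit}
\end{align}
The family consists of these units for all admissible assignments. Each is realizable, since $f(u_\star)=0$.

By~\eqref{eq:expose} and~\eqref{eq:chireg}, $\|c_t\|\le K$ and $t\mapsto c_t$ is $(100K,1)$-regular. Also $\lambda'\rho\le K^9$ and $\kappa\rho^2\le K^9$. Lemmas~\ref{lem:curve} and~\ref{lem:smooth}(a) now show that, on the ball,
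\begin{align}
M\le b(x)\le\|f_0(x)\|_d\le1.1M,\qquad f\text{ is }CK^{11}\text{-Lipschitz}.\label{eq:size}
\end{align}

Consider any network $\theta$ and put $\sigma:=\frac1m\sum_j\varphi(\theta_j)$. Since $\varphi(0)=1$, \eqref{eq:size} gives
\begin{align}
\sigma/1.1\le\err(\theta)\le1.1\,\sigma.\label{eq:err}
\end{align}
If $\sigma=0$, then $J_\theta=0$ and $g(\cdot;J_\theta)=0$. Otherwise define weights $\eta_j:=\varphi(\theta_j)/(m\sigma)$, and let $\mu$ be the mixture, with these weights, of the laws of $\tau(S(\theta_j))$. Put $\bar c:=\sum_t\mu(t)c_t$, $\bar\theta:=\sum_j\eta_j\theta_j$ and $\bar b:=\sum_j\eta_jb(\theta_j)$. Then
\[
J_\theta=\sigma\big[\mathcal E(\bar v,\lambda\bar c+\lambda'\zeta\bar\theta)+\bar b\,\mathbf 1\big].
\]
Since $\delta(J_\theta)=-(I-\gamma P^\pi)J_\theta$, equations~\eqref{eq:embed} and~\eqref{eq:oneway} give
\begin{align}
\ip{\delta(J_\theta)}{f(x)}_d=\sigma\,\varphi(x)\Psi(x),\qquad\Psi(x):=\widetilde W(x)+\ip yx-(1-\gamma)\bar b\,b(x),\label{eq:potential}
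\end{align}
where
\[
W(t):=U_\mu(t)-\lambda^2\re(a)\ip{\bar c}{c_t},\qquad y:=A_1\bar c-A_2\bar\theta,\qquad A_1:=\lambda\lambda'|a|\sin2\xi,\qquad A_2:=\lambda'^2\re a.
\]
There is no term in $\ip{\bar\theta}{\widetilde c(x)}$, because $\re(a\zeta)=0$. With $\omega:=(1-\gamma)\bar b\kappa$, we have $\nabla\Psi(x)=\nabla\widetilde W(x)+y-\omega x$. By~\eqref{eq:a} and~\eqref{eq:size},
\begin{align}
K^{-15}\le\omega\le2K^{-15},\qquad A_1\ge K^{-13},\qquad A_2\le2K^{-16},\qquad\|y\|\le3K.\label{eq:constants}
\end{align}

\begin{lemma}\label{lem:W}
For every $x$, $\nabla\widetilde W(x)$ is within distance $K\nu/r_0$ of a vector $\sum_{I\ne\star}h_Iu_I$, where $h_I\ge0$, $\sum_Ih_I\le K$, and $h_I=0$ whenever $\ip x{u_I}\ge r_I$. On the ball, $\Psi<0$ and $g(\cdot;J_\theta)$ is $CK^{22}$-Lipschitz.
\end{lemma}
\begin{proof}
Write $W=W_0+W_1$, where
\[
W_0(t):=U_\mu(t)-\lambda^2\re(a)B(t),\qquad B(t):=\sum_Ir_I^2\bar\chi_I\chi_I(t).
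\]
Admissibility and~\eqref{eq:expose} give $|W_1|\le2\lambda^2K^2\nu\le\nu$. So $W_1$ is both $(2\nu/r_0,1)$-regular and $(1,2)$-regular. By Lemma~\ref{lem:curve} and~\eqref{eq:chireg}, $W_0$ is $(C,2)$-regular.

We claim that $W_0$ is nondecreasing. Fix $t<N$ and let $\Delta:=U_\mu(t+1)-U_\mu(t)$. At most eight keys of level $\ell$ have $\chi_I(t+1)\ne\chi_I(t)$. For each of them the difference is at most $2^{-\ell}$ in absolute value, and $\bar\chi_I\le\mu\{t':|t'-t|\le5\cdot2^\ell\}$. By~\eqref{eq:slope}, level $\ell$ contributes at most $96K^3\Delta$ to $|B(t+1)-B(t)|$. For $\ell=D-1$ the set in~\eqref{eq:slope} contains all ranks, so $\Delta\ge1/(12K^3q)$. The key $\star$ therefore contributes at most $2/N\le192K^4\Delta$. Altogether $\lambda^2\re(a)|B(t+1)-B(t)|\le600K^{-2}\Delta\le\Delta$, as claimed.

The first assertion follows by applying Lemma~\ref{lem:smooth}(b) to $W_0$ and Lemma~\ref{lem:smooth}(a) to $W_1$. On the ball, $|\widetilde W|\le3$, $|\ip yx|\le3K^{18}$ and $K^{21}\le(1-\gamma)\bar b\,b(x)\le2K^{22}$. Hence $-CK^{22}\le\Psi<0$. By the first assertion, \eqref{eq:constants} and Lemma~\ref{lem:smooth}(c), both $\|\nabla\Psi\|$ and $\|\nabla^2\Psi\|$ are at most $CK^2$. The product rule in~\eqref{eq:potential} gives the last assertion.
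\end{proof}

\subsection{Absence of spurious fixed points}
\begin{lemma}\label{lem:nospurious}
Every network satisfies $\res(\theta)\ge\sigma^2K^{-15}r_0/8$.
\end{lemma}
\begin{proof}
Suppose not. Then $\sigma>0$. We consider only indices $j$ with $\eta_j>0$, and for these $\ip{\theta_j}{u_\star}<1$. Put
\[
z_j:=\frac{\dist\big(g(\theta_j;J_\theta),N_X(\theta_j)\big)}{\sigma\varphi(\theta_j)} .
\]
By the Cauchy--Schwarz inequality,
\begin{align}
\sum_j\eta_jz_j\le\res(\theta)/\sigma^2\le\omega r_0/8.\label{eq:small}
\end{align}
Call $j$ \emph{good} if $z_j\le\omega r_0/2$. The good indices have total weight at least $3/4$. Differentiating~\eqref{eq:potential} gives
\begin{align}
\frac{g(\theta_j;J_\theta)}{\sigma\varphi(\theta_j)}=\nabla\widetilde W(\theta_j)+y-\omega\theta_j+h_{j,\star}u_\star,\qquad h_{j,\star}:=-\frac{\psi'(\ip{\theta_j}{u_\star})\Psi(\theta_j)}{\varphi(\theta_j)}\ge0.\label{eq:force}
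\end{align}

\emph{Boundary units.} Let $\|\theta_j\|=\rho$. Let $\Pi$ be the projection onto $u_\star^\perp$ if $h_{j,\star}>0$, and the identity otherwise. In the first case $0<\ip{\theta_j}{u_\star}<1$, so $\|\Pi\theta_j\|\ge\rho-1$ in both cases. Subtract any nonnegative multiple of $\theta_j$ from~\eqref{eq:force} and apply $\Pi$. Since $\|\nabla\widetilde W\|\le2K$, $\|y\|\le3K$ and $\omega\rho\ge K^2$, we obtain
\begin{align}
z_j\ge\omega(\rho-1)-5K\ge\omega\rho/2.\label{eq:boundary}
\end{align}
In particular, good units lie in the interior.

\emph{Interior units.} Fix a key $I$, possibly $\star$, and write $x_j:=\ip{\theta_j}{u_I}$ and $y_I:=\ip y{u_I}$. Take the inner product of~\eqref{eq:force} with $u_I$. By Lemma~\ref{lem:W}, admissibility, and the orthogonality of $u_\star$ to the other keys,
\begin{align}
|h_{j,I}+y_I-\omega x_j|\le z_j+K\nu+K\nu/r_0\le z_j+\omega r_0/2,\label{eq:interior}
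\end{align}
where $h_{j,I}\ge0$, and $h_{j,I}=0$ if $x_j\ge r_I$. Together, \eqref{eq:boundary} and~\eqref{eq:interior} show that every $j$, interior or not, satisfies
\begin{align}
x_j\le\max\{r_I,\ y_I/\omega+r_0/2\}+2z_j/\omega.\label{eq:xupper}
\end{align}

\emph{Good units hold all exposed keys.} Let $I\in S_\mu$. Then $\ip{\bar c}{u_I}\ge r_I/K-K\nu\ge r_I/(2K)$. If $y_I<2\omega r_I$, then~\eqref{eq:small} and~\eqref{eq:xupper} give $\ip{\bar\theta}{u_I}\le3r_I$. By~\eqref{eq:constants} this implies
\[
y_I\ge\big(K^{-14}/2-6K^{-16}\big)r_I\ge2\omega r_I,
\]
a contradiction. Hence $y_I\ge2\omega r_I$. For good $j$, \eqref{eq:interior} now gives $\omega x_j\ge y_I-\omega r_0\ge\omega r_I$. That is, $\ip{\theta_j}{u_I}\ge r_I$ for all good $j$ and all $I\in S_\mu$.

Since $\ip{\theta_j}{u_\star}<1$, it follows that $\star\notin S_\mu$. It also follows that, for good $j$, almost surely $S(\theta_j)\supseteq S_\mu$ and so $\tau(S(\theta_j))\ge\tau(S_\mu)$. Therefore $\mu\{t\ge\tau(S_\mu)\}\ge3/4$, which contradicts Lemma~\ref{lem:cover}.
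\end{proof}

\subsection{One rank per round}
\begin{lemma}\label{lem:hide}
For every algorithm with fewer than $2^D$ rounds, there is an admissible assignment for which the output has $\sigma\ge0.99$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Draw the $u_I$ independently and uniformly from their spheres. For any $x$ independent of $u_I$, the spherical cap bound~\citep[Lemma~2.2]{ball} gives
\begin{align}
\mathbb P\big[|\ip x{u_I}|>\nu\|x\|\big]\le2e^{-n_0\nu^2/2}\le2^{-2D-8}/Q.\label{eq:cap}
\end{align}
For $1\le k<2^D$, let $f^{(k)}$ be obtained from~\eqref{eq:unit} by replacing $\psi(\ip x{u_I}/r_I)$ with $0$ for all keys with $e_I\ge k$, including $\star$. In $f^{(k)}$ the rank is at most $k-1$. By~\eqref{eq:expose}, $f^{(k)}$ depends only on the $u_I$ with $e_I\le k$.

Consider the run in which round $k$ is answered by $f^{(k)}$. Its queries in round $k$ are independent of every $u_I$ with $e_I\ge k$. Apply~\eqref{eq:cap} to all such pairs of a query and a key, and to all pairs of keys. There are at most $2^{2D+4}Q$ pairs. So with probability at least $15/16$, the assignment is admissible and every such query satisfies $|\ip x{u_I}|\le\nu\rho<r_0/2$. On this event $f=f^{(k)}$ in a neighborhood of each query of round $k$. By induction on $k$, the run then coincides with the true run on $f$.

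The output of the modified run is independent of $u_\star$. By~\eqref{eq:cap}, the expected fraction of its units with $\varphi(\theta_j)<1$ is at most $2^{-10}$. This fraction exceeds $1/100$ with probability less than $1/10$. Hence, with probability at least $3/4$, the assignment is admissible and the true output has $\sigma\ge0.99$. Averaging over the assignment proves the lemma.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:master}}: Replace $f$ by $x\mapsto K^{-29}f(\rho x)$ on the unit ball. By~\eqref{eq:size}, its largest norm lies in $[K^{-18},1]$ and its Lipschitz constant is at most $C/K$. By Lemma~\ref{lem:W}, the Lipschitz constant of $g$ is at most $CK^{22}\rho^2K^{-58}=C/K^2$. So Assumption~\ref{as:smooth} holds. The rescaling leaves $\err$ unchanged and multiplies $\res$ by $\rho K^{-58}=K^{-41}$. Lemma~\ref{lem:nospurious}, \eqref{eq:r0} and~\eqref{eq:err} give
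\[
\res(\theta)\ge\tfrac1{10}K^{-57}2^{-D/p}\err(\theta)^2\ge4K^{-60}2^{-D/p}\err(\theta)^2.
\]
The last claim follows from Lemma~\ref{lem:hide} and~\eqref{eq:err}. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}}: Take $D:=\lfloor p\log_2(1/(K^{60}\epsilon))\rfloor\ge2$. Since $p\le\pi/(1-\gamma)$, condition~\eqref{eq:K} holds when $C_0$ is large enough. We have $K^{-60}2^{-D/p}\ge\epsilon$ and $2^D\ge\frac12(K^{60}\epsilon)^{-p}$, and the first inequality also gives $n\le\epsilon^{-4}\ln(2Q)$. Now apply Proposition~\ref{prop:master}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:horizon}}\label{app:horizon}
Apply Proposition~\ref{prop:master} with $D=\lceil\sqrt H\rceil$, $Q=2^D$ and $K=\lceil2K_0H\rceil$. Since $p\ge2\sqrt H$, we have $D/p\le1$. Thus $r_0\ge1/(2K)$ and $n\le K^{O(1)}$. Since $H\ge2$, powers of $K$ are bounded by powers of $H$.

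Fix a state $s$. The real function $t\mapsto\mathcal E(v_t,\lambda c_t)(s)$ is bounded by $2\sqrt n$, because $|v_t(j)|=1$ and $\lambda\|c_t\|\le1$. It is therefore $(4\sqrt n/r_0^2,2)$-regular. By Lemma~\ref{lem:smooth} and~\eqref{eq:unit}, $f(s;\cdot)$ and its first two derivatives are bounded by $K^{O(1)}$, uniformly in $s$.

Multiply the unit by $c=K^{-O(1)}\le1$ so that these bounds become $1$. Because the rewards are zero, this preserves Assumption~\ref{as:smooth}, realizability and $\err$, and it multiplies $\res$ by $c^2$. This proves (i). Next, $\res(\theta)\ge2c^2K^{-60}\err(\theta)^2\ge2c^2K^{-60}\|J_\theta\|_d^2$, which is (ii). An algorithm with fewer than $2^{\sqrt H}$ queries uses fewer than $2^D$ rounds of at most $Q$ queries. Since $\err(\theta)\ge0.9$ implies $\|J_\theta\|_d\ge0.9cK^{-18}$, (iii) follows. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Remark~\ref{rem:multi}}: Choose all parameters for the discount factor $\gamma^h$. Let the phase range over $\mathbb Z_{hK^2}$, replace $K^2$ by $hK^2$ in the definition of $\mathcal E$, and let the chain take its shift step with probability $(1-K^{-2})^{1/h}$. Then~\eqref{eq:embed} holds for $I-(\gamma P^\pi)^h$, and the rest of Appendix~\ref{app:main} is unchanged. Appendix~\ref{app:upper} uses no property of the chain other than the contraction factor of $T$. \hfill$\blacksquare$

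\section{Proof of Theorem~\ref{thm:off}}\label{app:off}
We combine Theorem~\ref{thm:horizon} with the amplification in the two-state example of \citet{tvr96}. Let $\gamma':=1-1/L\ge\max\{\gamma,1/2\}$, and take the chain $P$, its stationary distribution $d'$, and the units given by Theorem~\ref{thm:horizon} at discount factor $\gamma'$. Put $\Lambda:=2\gamma'/\gamma-1\in[1,2/\gamma]$ and $\eta:=1/(1+\Lambda^2)\in[\gamma^2/5,1/2]$.

The new states are $(s,i)$ with $i\in\{0,1\}$. From $(s,i)$ the chain moves to $(s',1)$ with $s'\sim P(s,\cdot)$, and the rewards are zero. Let $d(s,0):=(1-\eta)d'(s)$ and $d(s,1):=\eta d'(s)$. The stationary distribution is $d'$ on the layer $i=1$, so $d^\pi\le d/\eta\le5\gamma^{-2}d$.

Lift each function $V$ to $\hat V(s,0):=V(s)/\Lambda$ and $\hat V(s,1):=V(s)$. Using $1-\eta=\eta\Lambda^2$, we find $\|\hat V\|_d^2=2\eta\|V\|_{d'}^2$ and
\[
\ip{\gamma P^\pi\hat V-\hat V}{\hat U}_d=\eta\ip{\gamma\Lambda PV-V}U_{d'}+\eta\ip{\gamma PV-V}U_{d'}=2\eta\ip{\gamma'PV-V}U_{d'}.
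\]
So lifting the units multiplies the TD direction, the residual and the squared value error by $2\eta\in[2\gamma^2/5,1]$. It preserves the pointwise bounds and realizability, and a query to $\hat f$ is equivalent to a query to $f$. Properties (i)--(iii) carry over. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
In this appendix $\beta=2/p(\gamma)$, so that $\cos(\beta\pi/2)=\gamma$. We write $w_i=w_i(\beta)$, and $N$ is the number of iterations.

\begin{lemma}\label{lem:multiplier}
Let $\|V_k\|_d\le1$ for $0\le k\le N$, and put $\Delta_k:=V_k-\sum_{i\ge1}w_iV_{\max\{k-i,0\}}$. Then $\sum_{k=1}^N\ip{\delta(V_k)}{\Delta_k}_d\le12N^{1-\beta}$.
\end{lemma}
\begin{proof}
Put $Y_k:=V_k-V_0$ and $Y'_k:=TV_k-TV_0$ for $1\le k\le N$, and $Y_k=Y_k'=0$ for all other $k\in\mathbb Z$. For $1\le k\le N$ we have $\Delta_k=Y_k-\sum_iw_iY_{k-i}$ and $\delta(V_k)=\delta(V_0)+Y'_k-Y_k$. With $\hat Y(t):=\sum_kY_ke^{\ii kt}$, define
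\[
[Y]^2:=\frac1{2\pi}\int_{-\pi}^\pi|1-e^{\ii t}|^\beta\,\|\hat Y(t)\|_d^2\,dt .
\]
By~\eqref{eq:sibuya}, $\Delta$ is obtained from $Y$ by the multiplier $(1-e^{\ii t})^\beta$, whose argument is at most $\beta\pi/2$ in absolute value. Parseval's identity gives
\[
\sum_{k=1}^N\ip{Y_k}{\Delta_k}_d\ge\gamma[Y]^2,\qquad\sum_{k=1}^N\ip{Y'_k}{\Delta_k}_d\le[Y'][Y].
\]
Again by~\eqref{eq:sibuya}, $|1-e^{\ii t}|^\beta=2^{\beta/2}\sum_jw_j(\beta/2)(1-\cos^jt)$. Each $\cos^jt$ is a convex combination of the functions $\cos ht$, $h\ge0$. Hence $[Y]^2=\sum_{h\ge1}c_h\sum_k\|Y_{k+h}-Y_k\|_d^2$ for fixed coefficients $c_h\ge0$. As $T$ is a $\gamma$-contraction, $[Y']\le\gamma[Y]$, and so $\sum_k\ip{Y'_k-Y_k}{\Delta_k}_d\le0$.

What remains is $\sum_k\ip{\delta(V_0)}{\Delta_k}_d=\sum_kq_{N-k}\ip{\delta(V_0)}{Y_k}_d$, where $q_j:=\sum_{i>j}w_i$. Each inner product is at most $6$. The sum $\sum_{j<N}q_j$ is the coefficient of $z^{N-1}$ in $(1-z)^{\beta-2}$, namely $\prod_{i=1}^{N-1}(1+\frac{1-\beta}i)\le(2N)^{1-\beta}$.
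\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:upper}}: Write $V_k=J_{\theta_k}$, $U_k=J_{\theta'_k}$ and $a_k^2=\frac1m\sum_j\|\theta_{k+1,j}-\theta'_{k,j}\|^2$, so that $\|V_{k+1}-U_k\|_d\le a_k$. Given the past, $U_k$ has mean $\bar U_k=\sum_iw_iV_{\max\{k+1-i,0\}}$. The deviation $Z_k:=U_k-\bar U_k$ satisfies $\E\|Z_k\|_d^2\le1/m$, and $\Delta_{k+1}=V_{k+1}-U_k+Z_k$.

The projection step and the Lipschitz continuity of $g$ give $\ip{\delta(U_k)}{V_{k+1}-U_k}_d\ge(5-\frac12)a_k^2$. Since $\delta$ is $2$-Lipschitz,
\[
\ip{\delta(V_{k+1})}{V_{k+1}-U_k}_d\ge\tfrac52a_k^2,\qquad
\ip{\delta(V_{k+1})}{Z_k}_d\ge\ip{\delta(\bar U_k)}{Z_k}_d-a_k^2-3\|Z_k\|_d^2 .
\]
The term $\ip{\delta(\bar U_k)}{Z_k}_d$ has mean zero. Adding these inequalities over $k$ and applying Lemma~\ref{lem:multiplier}, we obtain $\frac1N\sum_{k<N}\E a_k^2\le8N^{-\beta}+2/m$.

Finally, $g(\theta'_{k,j};U_k)-5(\theta_{k+1,j}-\theta'_{k,j})$ belongs to $N_X(\theta_{k+1,j})$. Its distance from $g(\theta_{k+1,j};V_{k+1})$ is at most $2a_k+6\|\theta_{k+1,j}-\theta'_{k,j}\|$. Hence $\res(\theta_{k+1})\le8a_k$, which gives the stated bound. The last claim is Markov's inequality. \hfill$\blacksquare$

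\end{document}
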